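# Rate Reduction Separates Classes Exactly When They Are Grouped Together Less Often Than by Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal coding rate reduction (MCR²) maps classes to orthogonal subspaces when it is given the true partition. Its authors asked why it still works when labels are corrupted or replaced by data augmentations. We give one answer for both settings. Suppose that samples from different classes are placed in the same group less often than by chance. Then, at every coding precision, every local maximizer with enough ambient dimension maps the *true* classes to *exactly* orthogonal subspaces. The chance level cannot be raised, and it permits symmetric label noise at every informative rate. For class-conditional noise and unit-norm features, we give a sufficient dimension that is independent of the number of samples. For uniform corruption and the regularized objective, every dimension suffices. For linear encoders on independent subspaces, orthogonality is exact even with finitely many samples, each carrying one noisy label. The main tool is a new trace inequality, which extends Fischer's determinant inequality to negatively correlated random matrices.

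## 1 Context and Motivation

Given samples from $k$ classes, the MCR² principle of Yu, Chan, You, Song and Ma [YCY+20] seeks features that are expensive to encode together and cheap to encode class by class. The theory of that paper assumes that the partition supplied to the objective is correct. Its most striking experiments use partitions that are far from correct. In one, half of the labels are corrupted. In another, each image and its augmentations form a class of their own. The paper closes by asking why the principle works in these two cases.

**Orthogonality from clean labels.** With correct labels and enough dimensions, global maximizers place the classes in orthogonal subspaces [YCY+20, CYY+22]. For a regularized objective, Wang et al. [WLP+24] extend this to all local maximizers; see also [WCLJ26]. A basic ingredient is Fischer's inequality: making the classes orthogonal increases the total rate and leaves the class rates unchanged. Once a group contains samples from two classes, the same move also increases the subtracted term, and the argument fails.

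**Corrupted labels.** Zhou, Lanfranchi and Yang [ZLY26] study how noise affects the rates of a *fixed* orthogonal, isotropic representation. They note that this does not show that training recovers such a representation. The closest statement about optimizers that we know is in [ZBLY26]. There, two unit vectors in $\mathbb R^2$ with symmetrically flipped balanced binary labels are shown to be optimal exactly when orthogonal, unless the flip rate is $1/2$.

**Augmentation graphs.** Self-supervised learning is often analyzed through the graph of positive pairs [HWGM21], with guarantees that degrade as weight leaks between classes. Features trained with coding rates have been observed to form approximate unions of subspaces [LCLS22, DTC+23]. Exact orthogonality has been proved for a non-negative contrastive loss when the latent classes do not overlap [WZGW24].

**This work: exact separation from unreliable groups.** Both settings supply the objective with random groups of samples. We show that MCR² compares how often two samples share a group with how often they would do so by chance. Leakage between classes below the chance level has no effect on their orthogonality. The leakage need not be small, and the threshold does not depend on the precision, the class sizes, or the structure inside the classes.

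## 2 Technical Approach and Method

### 2.1 Rate Reduction for Random Groups

There are $m$ samples, with weights $p_i>0$ that sum to one, and $n$ groups. Sample $i$ is assigned to group $v$ with probability $\pi_{iv}$. Put $q_v=\sum_i p_i\pi_{iv}$, assumed positive, and $u_v(i)=\pi_{iv}/q_v$. For features $Z=[z_1,\dots,z_m]\in\mathbb R^{d\times m}$, define
$$C=\sum_i p_iz_iz_i^\top,\qquad C_v=\sum_i p_iu_v(i)z_iz_i^\top,$$
so that $\sum_vq_vC_v=C$. The rate reduction at precision $\alpha>0$ is
$$\Delta R(Z)=\tfrac12\log\det(I+\alpha C)-\tfrac12\sum_vq_v\log\det(I+\alpha C_v).$$
With $p_i=1/m$, $\Pi_v=\operatorname{diag}(\pi_{iv})$ and $\alpha=d/\epsilon^2$, this is the objective of [YCY+20].

The true classes $S_1,\dots,S_k$, with $k\ge2$, partition the samples and are not given to the objective. We write $Z_j$ for the features of class $j$. Features have the form $z_i=Wx_i$, where the subspaces $U_j=\operatorname{span}\{x_i:i\in S_j\}$ are independent and have dimensions $d_j\ge1$. The $x_i$ may be raw inputs or the outputs of a fixed network. Taking them to be the standard basis of $\mathbb R^m$ gives *free features*, the usual model of an arbitrarily expressive encoder. We study
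$$\max_{Z=WX}\ \Delta R(Z)-\Psi(\|z_1\|,\dots,\|z_m\|)\quad\text{s.t.}\quad(\|z_1\|,\dots,\|z_m\|)\in\mathcal N,\tag{1}$$
for any penalty $\Psi$ and any set $\mathcal N$. This includes unit-norm features, the Frobenius normalization $\operatorname{tr}C_v=1$ of [YCY+20], and the penalty of [WLP+24].

### 2.2 The Chance Level

The *lift* of a pair of samples is
$$w(i,i')=\sum_vq_vu_v(i)u_v(i')=\sum_v\frac{\pi_{iv}\pi_{i'v}}{q_v}.$$
If we draw a group and then two independent samples from it, we obtain $(i,i')$ with probability $p_ip_{i'}w(i,i')$. Thus $w=1$ is the chance level, and $\log w$ is the pointwise mutual information of the pair.

We call the classes *below chance* if $w(i,i')<1$ whenever $i$ and $i'$ lie in different classes. We need only the following consequence. There is $\gamma>0$ such that, for all $j\ne l$ and all matrices $L$,
$$\sum_{i\in S_j,\,i'\in S_l}p_ip_{i'}w(i,i')(x_i^\top Lx_{i'})^2\le(1-\gamma)\sum_{i\in S_j,\,i'\in S_l}p_ip_{i'}(x_i^\top Lx_{i'})^2.\tag{2}$$
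For free features the two conditions are equivalent. For low-dimensional $U_j$, condition (2) is weaker, and it can hold for a single draw of noisy labels.

Orthogonal classes need space. We say that $Z$ *has room* if $\operatorname{rank}Z<d$ or the column spaces of $Z_1,\dots,Z_k$ are independent. The hypothesis $\sum_j\operatorname{rank}Z_j\le d$ of [YCY+20] implies this. Indeed, if $\operatorname{rank}Z=d$ as well, the sum of the column spaces is direct.

### 2.3 Properties of the Maximizers

Formal statements and proofs are in Appendix A.

**Theorem 2.1 (Informal Statement).** *Suppose the classes are below chance.*

- *Exact separation.* At every precision, every local maximizer of (1) that has room satisfies $Z_j^\top Z_l=0$ for all $j\ne l$.
- *Dimension.* Room is automatic if $d\ge\sum_jd_j$. For class-conditional noise and free unit-norm features, it is automatic once $d\ge 2k+c\alpha$, where $c$ depends only on the noise model. For uniform corruption and the regularized objective, room is not needed.
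- *Sharpness.* For free unit-norm features, if two classes have average lift above one, then at low precision no local maximizer has all classes orthogonal.

**Why the threshold is one.** At low precision,
$$\Delta R=\frac{\alpha^2}{4}\sum_{i,i'}p_ip_{i'}\big(w(i,i')-1\big)(z_i^\top z_{i'})^2+O(\alpha^3).$$
The coefficients form the modularity matrix [New06] of the graph of pairs, so the threshold is natural in this limit. The difficulty is to show that it survives at every precision.

Let $A$ and $B$ be $\alpha$ times the second moments contributed by one class and by its complement. Shrinking the inner products between them increases a coding rate at speed
$$g(A,B)=\operatorname{tr}\big(A(I+A+B)^{-1}B\big).$$
We must compare $g$ at the mean of the groups with the mean of $g$. Jensen's inequality does not apply, because $g$ is not concave. We construct an upper bound that touches $g$ at any prescribed point and is affine in each argument. Its mixed term is nonnegative on positive semidefinite pairs. The expectation of this bound involves only the lift.

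**Comparison to contrastive learning.** With enough dimensions, the spectral contrastive loss is minimized when $z_i^\top z_{i'}=w(i,i')$ [HWGM21]. It therefore reproduces all leakage between classes. MCR² sets these inner products to zero.

## 3 Instantiations of the Result

### 3.1 Supervised Learning with Corrupted Labels

**Class-conditional noise.** Let the groups be observed labels, with $\pi_{iv}=T_{jv}$ for $i\in S_j$. The lift between classes is $w_{jl}=\sum_vT_{jv}T_{lv}/q_v$. Consider free unit-norm features.

If $w_{jl}<1$ for all $j\ne l$, Theorem A.7 shows that all local maximizers are orthogonal across the true classes whenever
$$d\ \ge\ 2k+2\alpha\sum_j\frac1{\sqrt{w_{jj}}-1}.\tag{3}$$
If some $w_{jl}>1$ with $j\ne l$, Theorem A.9 shows that none is orthogonal when $\alpha<2(\sqrt{w_{jl}}-1)$. Apart from ties, this identifies exactly the noise models under which MCR² separates the classes at all precisions in large dimension.

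At an orthogonal solution, $z_i^\top C_vz_i$ is a positive multiple of $T_{jv}/q_v$ for $i\in S_j$, with a factor independent of $v$. So the rule $\arg\max_vz^\top C_vz$, which uses only noisy labels, makes no errors if each class $j$ maximizes this ratio uniquely at $v=j$.

For balanced classes and symmetric flips at rate $\eta$, put $\theta=1-\eta k/(k-1)$. Then
$$w_{jl}=1-\theta^2\quad(j\ne l),\qquad w_{jj}=1+(k-1)\theta^2.$$
The classes are below chance at every rate except the uninformative one. For $k=10$ and $\eta=1/2$, the lift between classes is about $0.80$. With the precision $\alpha=3\sqrt{10}$ used in [ZLY26], condition (3) holds for $d\ge305$; that paper uses $d=512$. In contrast, flipping each label only to the next class gives neighboring classes the lift $10\eta(1-\eta)$, which crosses one at $\eta\approx0.11$.

**One noisy label per sample.** The statements above concern the memberships $T_{jv}$, that is, the population objective. Given one hard label per sample, a free encoder can memorize the noise. The next result shows that a linear encoder on independent subspaces does not, even at a local maximizer.

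Let $p_i=1/m$, and let $\tau$ be the largest within-class leverage score:
$$\tau=\max_j\max_{i\in S_j}x_i^\top\Big(\sum_{i'\in S_j}x_{i'}x_{i'}^\top\Big)^{+}x_i.$$

**Theorem 3.1.** *Suppose that $d\ge\sum_jd_j$, and that $w(i,i')\le1-\gamma$ across classes for some $\gamma\in(0,1]$. Draw one label for each sample $i$, independently, with probabilities $\pi_{iv}$. Let $\rho\in(0,1)$ and $q_{\min}=\min_vq_v$, and assume*
$$\tau\le\frac{\gamma^2q_{\min}}{128\log(2nd/\rho)}.$$
*With probability at least $1-\rho$, the following holds for all $\alpha,\Psi,\mathcal N$ simultaneously. Every local maximizer $W$ of (1), formed from the drawn labels, maps $U_1,\dots,U_k$ to mutually orthogonal subspaces. Under the Frobenius normalization, none of these subspaces is zero.*

The proof is in Appendix B. The noise may depend on the instance, and the conclusion covers unseen inputs in the $U_j$. For balanced symmetric noise and leverage scores of order $d_j/|S_j|$, it suffices to have $|S_j|\gtrsim kd_j\theta^{-4}\log(kd/\rho)$.

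### 3.2 Self-supervised Learning

**Clusters from augmentations.** Let the samples be augmented views and the groups be source images. Then $p_ip_{i'}w(i,i')$ is the weight of an edge in the augmentation graph. Keep only the edges with $w\ge1$. The connected components of the remaining graph are below chance. For free features, every local maximizer with room therefore sends them to orthogonal subspaces, although the objective is never told how many there are.

The elastic-net subspace clustering [YLRV16] used in [YCY+20] then puts no weight between components. Deleting such a weight would lower the penalty without increasing the residual. Theorem A.9 gives a condition under which the components also stay connected in feature space, so that the partition is recovered exactly.

**Pairs above chance.** Real augmentations may produce some cross-class pairs with large lift. For free unit-norm features, a local maximizer of rank less than $d$ satisfies, for *every* set $S$ and every $\gamma>0$,
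$$\sum_{i\in S,\,i'\notin S}p_ip_{i'}(z_i^\top z_{i'})^2\le\frac{(1+\alpha\|C\|)^4}{\gamma}\sum_{i\in S,\,i'\notin S}p_ip_{i'}\big(w(i,i')-1+\gamma\big)_+.\tag{4}$$
Only the lift in excess of $1-\gamma$ contributes. No spectral gap is assumed.

## 4 Conclusion and Future Work

The tolerance of MCR² to wrong labels and its ability to cluster from augmentations have a common cause: co-occurrence below chance is removed exactly from its optimal features.

Some questions remain open. For a general augmentation graph, room is a hypothesis, which can be checked on the learned features. The unit-norm setting $d=128$, $\epsilon^2=0.5$ of [YCY+20] does not satisfy (3). We have not analyzed mini-batch objectives, the rescaled MCR²-CTRL objective, or how training a deep network avoids memorization.

## Appendix A: Properties of Rate Reduction with Random Groups

Section A.1 collects two elementary facts. Section A.2 proves the trace inequality, and Section A.3 applies it to cuts. The main results are stated in Section A.4 and proved in Section A.5.

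**Notation.** For a set $S$ of samples, put
$$A_v=\alpha\sum_{i\in S}p_iu_v(i)z_iz_i^\top,\qquad \bar A=\sum_vq_vA_v.$$
Define $B_v$ and $\bar B$ in the same way for $S^c$. We write $h(A)=A(I+A)^{-1}$ and $p(S)=\sum_{i\in S}p_i$.

### A.1 Preliminaries

**Lemma A.1.** *Let $Y=[Y_1,Y_2]$, $A=Y_1Y_1^\top$, $B=Y_2Y_2^\top$, $Q=(I+A+B)^{-1}$ and $G=I+Y^\top Y$. Let $G^\times$ be $G$ with its two diagonal blocks set to zero. Then*
$$\frac{d}{dt}\Big|_{t=0}\log\det(G+tG^\times)=-2g(A,B),\qquad\|Y_1^\top Y_2\|_F\le\|G\|^2\,\|Y_1^\top QY_2\|_F.$$

*Proof.* We have $G^{-1}=I-Y^\top QY$. The derivative is therefore
$$\operatorname{tr}(G^{-1}G^\times)=-2\operatorname{tr}(Y_1^\top QY_2Y_2^\top Y_1)=-2g(A,B).$$
For the inequality, let $J=\operatorname{diag}(I,-I)$ and take Frobenius norms in $JG-GJ=G(G^{-1}J-JG^{-1})G$. ∎

The next fact also follows from [And79].

**Lemma A.2.** *For symmetric $H$, the map $N\mapsto\operatorname{tr}(N^{-1}HN^{-1}H)$ is convex on positive definite matrices.*

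*Proof.* Along a line $N+tE$, diagonalize $N^{-1/2}EN^{-1/2}$ and call its eigenvalues $\mu_a$. The function becomes $\sum_{a,b}c_{ab}(1+t\mu_a)^{-1}(1+t\mu_b)^{-1}$ with $c_{ab}\ge0$. Each nonzero term is log-convex, hence convex. ∎

### A.2 A Bilinear Upper Bound

**Lemma A.3.** *Let $A_0,B_0\succeq0$, $Q=(I+A_0+B_0)^{-1}$ and $Y=QB_0$. For all $A,B\succeq0$,*
$$g(A,B)\le\operatorname{tr}(YY^\top)-\operatorname{tr}(Y^2)+\operatorname{tr}(AQB_0^2Q)+\operatorname{tr}(BQA_0^2Q)+\operatorname{tr}(QAQB),\tag{5}$$
*with equality at $(A,B)=(A_0,B_0)$.*

*Proof.* Put $N=I+A$, $N_0=I+A_0$, $M=N+B$ and $F=(AN)^{1/2}$. Since $B=M-N$,
$$g(A,B)=\operatorname{tr}A-\operatorname{tr}(FM^{-1}F).$$
We complete a square, as in the variational formula for parallel sums [AT75]. For every matrix $V$,
$$\operatorname{tr}(FM^{-1}F)\ge2\operatorname{tr}(FV)-\operatorname{tr}(V^\top MV),$$
with equality at $V=M^{-1}F$. Hence
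$$g(A,B)\le\|A^{1/2}-N^{1/2}V\|_F^2+\operatorname{tr}(BVV^\top).\tag{6}$$
Choose $V=QN_0\,h(A)^{1/2}$. At $(A_0,B_0)$ this equals $M^{-1}F$, so (6) is an equality there.

*First term.* We have $A^{1/2}=N^{1/2}h(A)^{1/2}$, $I-QN_0=Y$ and $h(A)=I-N^{-1}$. Thus the first term of (6) equals
$$\operatorname{tr}\big(NYh(A)Y^\top\big)=\operatorname{tr}(YY^\top)+\operatorname{tr}(AQB_0^2Q)-\operatorname{tr}(EE^\top),\qquad E=N^{1/2}YN^{-1/2}.$$
Now $\operatorname{tr}(EE^\top)\ge\operatorname{tr}(E^2)=\operatorname{tr}(Y^2)$. Equality holds when $E$ is symmetric, that is, when $NY$ is symmetric. This is the case at $A=A_0$, because $N_0Y=B_0-B_0QB_0$.

*Second term.* From $(N_0-N)N^{-1}(N_0-N)\succeq0$ we get $N_0N^{-1}N_0\succeq2N_0-N$. Therefore
$$N_0h(A)N_0\preceq N_0^2-2N_0+N=A_0^2+A,$$
with equality at $A=A_0$. So $\operatorname{tr}(BVV^\top)\le\operatorname{tr}\big(BQ(A_0^2+A)Q\big)$.

Adding the two bounds gives (5), and every step is an equality at $(A_0,B_0)$. ∎

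**Corollary A.4.** *Let $A,B\succeq0$ be finitely supported random matrices with means $\bar A,\bar B$, and let $Q=(I+\bar A+\bar B)^{-1}$. Then*
$$g(\bar A,\bar B)-\mathbb E\,g(A,B)\ \ge\ \operatorname{tr}(Q\bar AQ\bar B)-\mathbb E\operatorname{tr}(QAQB).$$

*Proof.* Take expectations in (5) with $(A_0,B_0)=(\bar A,\bar B)$. All terms on the right except the last are affine in $(A,B)$. Now use equality at $(\bar A,\bar B)$. ∎

If $A$ and $B$ are never both nonzero, the corollary gives $g(\bar A,\bar B)\ge0$. By Lemma A.1, this is the differential form of Fischer's inequality.

### A.3 An Inequality for Every Cut

Call $Z$ *stable for $S$* if, for every skew-symmetric $\Omega$, the function
$$\varphi_\Omega(t)=\Delta R\big([e^{t\Omega}Z_S,\ Z_{S^c}]\big)$$
satisfies $\varphi_\Omega'(0)=0$ and $\varphi_\Omega''(0)\le0$.

These rotations preserve every norm $\|z_i\|$. When $S$ is a class, they also preserve the form $Z=WX$, because the $U_j$ are independent. So a local maximizer of (1) is stable for each class. With free features, it is stable for every $S$.

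**Lemma A.5.** *Let $Z$ be stable for $S$. Suppose that $\operatorname{rank}Z<d$, or that the column spaces of $Z_S$ and $Z_{S^c}$ intersect trivially. Put $\kappa(i,i')=z_i^\top(I+\alpha C)^{-1}z_{i'}$. Then*
$$\sum_{i\in S,\,i'\notin S}p_ip_{i'}\big(w(i,i')-1\big)\kappa(i,i')^2\ \ge\ 0.\tag{7}$$

*Proof.* By Sylvester's determinant identity, $\Delta R$ is a smooth function $\Phi$ of $K=Z^\top Z$. Let $K^\times$ retain only the entries of $K$ between $S$ and $S^c$. Apply Lemma A.1 to each log-determinant, and then Corollary A.4:
$$-D\Phi(K)[K^\times]=g(\bar A,\bar B)-\sum_vq_vg(A_v,B_v)\ \ge\ \alpha^2\sum_{i\in S,\,i'\notin S}p_ip_{i'}\big(1-w(i,i')\big)\kappa(i,i')^2.$$
It remains to show that $D\Phi(K)[K^\times]\ge0$.

Suppose the two column spaces intersect trivially. Then the bilinear form $(z,z')\mapsto-z^\top z'$ on their product extends to a skew form on $\mathbb R^d$. So there is a skew $\Omega$ with $Z_S^\top\Omega^\top Z_{S^c}=-Z_S^\top Z_{S^c}$. For this choice, $0=\varphi_\Omega'(0)=-D\Phi(K)[K^\times]$.

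Suppose instead that a unit vector $e$ is orthogonal to all features. We use this spare direction as in low-rank semidefinite optimization [JBAS10]. Let $\ell_1,\dots,\ell_{d-1}$ be an orthonormal basis of $e^\perp$, and put $\Omega_a=e\ell_a^\top-\ell_ae^\top$. Rotation by $e^{t\Omega_a}$ changes only the cross inner products, which become
$$z_i^\top z_{i'}-(1-\cos t)(\ell_a^\top z_i)(\ell_a^\top z_{i'}).$$
Their first derivatives vanish at zero, and their second derivatives sum over $a$ to $-z_i^\top z_{i'}$. Hence $-D\Phi(K)[K^\times]=\sum_a\varphi_{\Omega_a}''(0)\le0$. ∎

### A.4 Main Results

**Theorem A.6 (Exact separation).** *Assume (2), and let $\alpha>0$. Every local maximizer of (1) that has room satisfies $Z_j^\top Z_l=0$ for all $j\ne l$. If also $\operatorname{tr}C_v=1$ for all $v$, then no $Z_j$ is zero.*

A *type* is a maximal set of samples with the same membership vector $(\pi_{iv})_v$. For a type $t$, let $\omega_t=w(i,i)$, where $i$ is any of its samples. If the classes are below chance, each type lies in one class and $\omega_t>1$. To see this, note that $\omega_t=\sum_vq_vu_v(i)^2\ge1$, with equality only if $u_v(i)=1$ for all $v$, which would force $w(i,\cdot)\equiv1$.

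**Theorem A.7 (Sufficient dimension).** *Consider free unit-norm features, with classes below chance. At every local maximizer, the features of type $t$ span fewer than $2+2\alpha/(\sqrt{\omega_t}-1)$ dimensions. Consequently, if*
$$d\ \ge\ \sum_t\Big(2+\frac{2\alpha}{\sqrt{\omega_t}-1}\Big),$$
*then every local maximizer has mutually orthogonal classes.*

The proofs of these two theorems use only first- and second-order conditions. In the setting of Theorem A.7, every critical point with non-orthogonal classes is therefore a strict saddle.

**Theorem A.8 (Uniform corruption, every dimension).** *Let $\pi^0$ be memberships in which each group lies inside one class, with group probabilities $q_v$. Let $\pi_{iv}=(1-\eta)\pi^0_{iv}+\eta q_v$, where $0\le\eta<1$. For every $d$, every $\alpha>0$ and every $\lambda\ge0$, each local maximizer of $\Delta R(Z)-\frac{\lambda\alpha}2\operatorname{tr}C$ over $Z=WX$ has mutually orthogonal classes.*

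For $\eta=0$ and one group per class, this recovers the orthogonality statement of [WLP+24]. As in that paper, a class may receive zero features.

For disjoint nonempty sets $S$ and $S'$, define their average lift by
$$w(S,S')=\frac{1}{p(S)p(S')}\sum_{i\in S,\,i'\in S'}p_ip_{i'}w(i,i').$$

**Theorem A.9 (Converse).** *Consider free unit-norm features, and let $Z$ be a local maximizer. If the features of $S$, of $S'$, and of the remaining samples span three mutually orthogonal subspaces, then $w(S,S')\le(1+\alpha/2)^2$. In particular:*

1. *If $w(S_j,S_l)>1$ for some $j\ne l$, then for $\alpha<2\big(\sqrt{w(S_j,S_l)}-1\big)$ no local maximizer has mutually orthogonal classes.*
2. *Suppose the classes are below chance, $Z$ has room, and every split of a class into two nonempty parts has average lift above $(1+\alpha/2)^2$. Then the classes are exactly the connected components of the graph with edges $\{(i,i'):z_i^\top z_{i'}\ne0\}$.*

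### A.5 Proof of Main Results

**Proof of Theorem A.6.** Apply Lemma A.5 with $S=S_j$. We have $\kappa(i,i')=x_i^\top Lx_{i'}$ for $L=W^\top(I+\alpha C)^{-1}W$. By (2), the left side of (7) is at most
$$-\gamma\sum_{i\in S_j,\,i'\notin S_j}p_ip_{i'}\kappa(i,i')^2.$$
So $\kappa$ vanishes across the cut. The inequality in Lemma A.1, applied to the columns $\sqrt{\alpha p_i}\,z_i$, now gives $z_i^\top z_{i'}=0$ across the cut.

Suppose $\operatorname{tr}C_v=1$ for all $v$. Then $\operatorname{tr}C=1$, and for each $i$,
$$\sum_{i'}p_{i'}w(i,i')\|z_{i'}\|^2=\sum_v\pi_{iv}\operatorname{tr}C_v=1.$$
Assume $Z_j=0$, and choose a vector $a$ with $c=\sum_{i\in S_j}p_i(a^\top x_i)^2>0$. Sum (2) over $l\ne j$ and over $L=ab^\top$, where $b^\top$ runs through the rows of $W$. The result is $c\le(1-\gamma)c$, a contradiction. ∎

**Proof of (4).** For unit-norm features, $\kappa^2\le1$. Hence
$$(w-1)\kappa^2\le(w-1+\gamma)_+-\gamma\kappa^2.$$
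Insert this in (7), and apply Lemma A.1 with $\|G\|=1+\alpha\|C\|$. ∎

**Proof of Theorem A.7.** Fix a type, and let $i$ range over its samples. Write $u_v=u_v(i)$ and $\omega=\sum_vq_vu_v^2$. Put
$$Q=(I+\alpha C)^{-1},\qquad Q_v=(I+\alpha C_v)^{-1},\qquad\Gamma=Q-\sum_vq_vu_vQ_v.$$
The gradient of $\Delta R$ in $z_i$ is $\alpha p_i\Gamma z_i$. Stationarity on the sphere gives $\Gamma z_i=\lambda_iz_i$ for some scalars $\lambda_i$.

For $y_i\perp z_i$, follow the curves $(z_i+ty_i)/\|z_i+ty_i\|$. With $H=\sum_ip_i(y_iz_i^\top+z_iy_i^\top)$, the second derivative of $\Delta R$ at zero is
$$\alpha\sum_ip_i\,y_i^\top(\Gamma-\lambda_iI)y_i+\frac{\alpha^2}2\Big[\sum_vq_vu_v^2\operatorname{tr}(Q_vHQ_vH)-\operatorname{tr}(QHQH)\Big].\tag{8}$$
It must be nonpositive.

*Step 1: many directions make the first term nonnegative.* Let $E$ be the span of the $z_i$, with dimension $r$. It is the orthogonal sum of the spaces $E_\lambda=\operatorname{span}\{z_i:\lambda_i=\lambda\}$. Restrict $y_i$ to $\big(\bigoplus_{\lambda\ge\lambda_i}E_\lambda\big)\cap z_i^\perp$. The first term of (8) is then nonnegative. The resulting matrices $H$ form a subspace $\mathcal H$ of the space $\operatorname{Sym}(E)$ of symmetric matrices supported on $E$.

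We claim that $\mathcal H$ has codimension at most $r$. Let $N\in\operatorname{Sym}(E)$ be orthogonal to $\mathcal H$, so that $y_i^\top Nz_i=0$ for every permitted $y_i$. The blocks of $N$ from $E_{\lambda'}$ to $E_\lambda$ vanish for $\lambda>\lambda'$, and by symmetry they vanish for all $\lambda\ne\lambda'$. Thus $Nz_i$ lies in $E_{\lambda_i}$ and is orthogonal to $E_{\lambda_i}\cap z_i^\perp$. So each $z_i$ is an eigenvector of $N$. Choosing a basis of $E$ among the $z_i$, we see that $N$ is determined linearly by $r$ eigenvalues. This proves the claim.

*Step 2: choose a direction of low energy.* We may assume $r\ge2$. Put $s=\lceil\sqrt{2r}\,\rceil\le r$ and $\widetilde C=\omega^{-1}\sum_vq_vu_v^2C_v$. The matrix $\widetilde C$ has trace one, since every $C_v$ does.

Let $E'\subseteq E$ be spanned by $s$ eigenvectors, with the smallest eigenvalues, of the compression of $\widetilde C$ to $E$. Every unit vector $e\in E'$ satisfies $e^\top\widetilde Ce\le1/(r-s+1)$. With $\widetilde Q=(I+\alpha\widetilde C)^{-1}$, the Cauchy–Schwarz inequality gives
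$$e^\top\widetilde Qe\ge\Big(1+\frac{\alpha}{r-s+1}\Big)^{-1}.$$
Because $s(s+1)/2>r$, there is a nonzero $H\in\mathcal H\cap\operatorname{Sym}(E')$. By Lemma A.2,
$$\sum_vq_vu_v^2\operatorname{tr}(Q_vHQ_vH)\ \ge\ \omega\operatorname{tr}(\widetilde QH\widetilde QH)\ \ge\ \omega\Big(1+\frac{\alpha}{r-s+1}\Big)^{-2}\|H\|_F^2.$$
Also $\operatorname{tr}(QHQH)\le\|H\|_F^2$. Nonpositivity of (8) therefore forces $r-s+1\le\alpha/(\sqrt\omega-1)$. Since $r-s+1>r-\sqrt{2r}\ge r/2-1$, the rank bound follows.

Under the stated condition on $d$, summing over types gives $\operatorname{rank}Z<d$. Theorem A.6 completes the proof. ∎

**Proof of Theorem A.8.** Rescale $Z$ so that $\alpha=1$. A superscript $0$ will denote moments formed with $\pi^0$. Then $C_v=(1-\eta)C_v^0+\eta C$.

Set $\widetilde Z=(I+\eta C)^{-1/2}Z$, whose second moment is $\widetilde C=C(I+\eta C)^{-1}$. This map preserves the form $WX$. It is a diffeomorphism onto the open set $\{\eta\widetilde C\prec I\}$, with inverse $Z=(I-\eta\widetilde C)^{-1/2}\widetilde Z$. Factoring $I+\eta C$ out of every determinant shows that twice the objective equals
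$$\operatorname{tr}f(\widetilde C)-\sum_vq_v\log\det\big(I+(1-\eta)\widetilde C^0_v\big),\qquad f(s)=\log\big(1+(1-\eta)s\big)-\frac{\lambda s}{1-\eta s}.\tag{9}$$
The derivative $f'$ is strictly decreasing.

Write $\widetilde C=\widetilde A+\widetilde B$, with $\widetilde A$ the contribution of one class. Rotating that class leaves the sum over $v$ in (9) unchanged. Stationarity gives
$$\operatorname{tr}\big(f'(\widetilde C)(\Omega\widetilde A-\widetilde A\Omega)\big)=0\quad\text{for every skew }\Omega.$$
So $\widetilde A$ commutes with $f'(\widetilde C)$. Since $f'$ is injective, $\widetilde A$ commutes with $\widetilde C$, and hence with $\widetilde B$.

Suppose $\widetilde A\widetilde B\ne0$. There is then a common unit eigenvector $e$ with eigenvalues $a,b>0$. Multiply the $e$-coordinate of $\tilde z_i$ by $\sqrt{1+t/a}$ inside the class and by $\sqrt{1-t/b}$ outside it. This leaves $\widetilde C$ unchanged.

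The Gram matrix of each group of $\pi^0$ changes by $t$ times a matrix of rank at most one. Its log-determinant in (9) therefore changes by $\log(1+c_vt)$ for a real constant $c_v$. Some $c_v$ is nonzero, because $a>0$. Thus (9) is strictly convex in $t$, contradicting local maximality.

We conclude that $\widetilde A\widetilde B=0$. The matrix $(I-\eta\widetilde C)^{-1/2}$ commutes with both factors, so $\bar A\bar B=0$ for the original features. Taking the trace shows that all cross inner products vanish. ∎

**Proof of Theorem A.9.** In this proof, $B_v$ and $\bar B$ refer to $S'$. Take unit vectors $\ell$ and $\ell'$ in the spans of $Z_S$ and $Z_{S'}$, and rotate $Z_S$ with $\Omega=\ell'\ell^\top-\ell\ell'^\top$. Only the inner products between $S$ and $S'$ change, and they become $(\sin t)(\ell^\top z_i)(\ell'^\top z_{i'})$.

By a Schur complement, the determinant for group $v$ is multiplied by
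$$1-(\sin^2t)\big(\ell^\top h(A_v)\ell\big)\big(\ell'^\top h(B_v)\ell'\big).$$
The same formula with $\bar A,\bar B$ holds for the total determinant. Sum the inequalities $\varphi_\Omega''(0)\le0$ over orthonormal bases of the two spans. This gives
$$\sum_vq_v\operatorname{tr}h(A_v)\operatorname{tr}h(B_v)\ \le\ \operatorname{tr}h(\bar A)\operatorname{tr}h(\bar B)\ \le\ \alpha^2p(S)p(S').$$
For $A\succeq0$ we have $\operatorname{tr}h(A)\ge\operatorname{tr}A/(1+\operatorname{tr}A)$. Moreover, $\operatorname{tr}A_v+\operatorname{tr}B_v\le\alpha$. The left side is therefore at least
$$(1+\alpha/2)^{-2}\sum_vq_v\operatorname{tr}A_v\operatorname{tr}B_v=(1+\alpha/2)^{-2}\alpha^2p(S)p(S')\,w(S,S').$$
This proves the bound, and item 1 follows.

For item 2, Theorem A.6 rules out edges between classes. A disconnected class would split into sets $S,S'$ to which the bound applies, contrary to the hypothesis. ∎

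## Appendix B: Proof of Theorem 3.1

We show that the drawn labels satisfy (2) with $3\gamma/8$ in place of $\gamma$. Since $d\ge\sum_jd_j$, every feasible $Z$ has room, and Theorem A.6 then gives both conclusions.

Choose coordinates $\phi_i\in\mathbb R^{d_j}$ for the $x_i$ in each $U_j$ such that $\sum_{i\in S_j}\phi_i\phi_i^\top=I$. Then $\|\phi_i\|^2\le\tau$, and taking traces shows that $\tau\ge1/m$. Let $\xi_{iv}$ indicate that sample $i$ received label $v$, and put
$$\widehat H_{jv}=\sum_{i\in S_j}\xi_{iv}\phi_i\phi_i^\top,\qquad H_{jv}=\mathbb E\widehat H_{jv},\qquad\hat q_v=\frac1m\sum_i\xi_{iv}.$$
We have $\sum_vH_{jv}=I$. For $j\ne l$,
$$\sum_v\frac{H_{jv}\otimes H_{lv}}{q_v}=\sum_{i\in S_j,\,i'\in S_l}w(i,i')\,\phi_i\phi_i^\top\otimes\phi_{i'}\phi_{i'}^\top\preceq(1-\gamma)I.\tag{10}$$
By the same identity, (2) for the drawn labels with constant $3\gamma/8$ is equivalent to
$$\sum_v\frac{\widehat H_{jv}\otimes\widehat H_{lv}}{\hat q_v}\preceq\Big(1-\frac{3\gamma}8\Big)I\qquad(j\ne l).\tag{11}$$

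Set $\delta=\gamma/8$ and $t=2\log(2nd/\rho)$. The hypothesis becomes $\tau t\le\delta^2q_{\min}$.

We use [Tro12, Lemma 3.4]: independent random symmetric matrices $X_a$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_aX_a\Big)\le\operatorname{tr}\exp\Big(\sum_a\log\mathbb Ee^{X_a}\Big).$$
Apply it to the matrices $X_i=\delta\xi_{iv}\phi_i\phi_i^\top/\tau$ for $i\in S_j$, together with the deterministic summand $-(e^\delta-1)H_{jv}/\tau$. Since $\log\mathbb Ee^{X_i}\preceq(e^\delta-1)\pi_{iv}\phi_i\phi_i^\top/\tau$, we obtain
$$\mathbb E\operatorname{tr}\exp\Big(\frac{\delta\widehat H_{jv}-(e^\delta-1)H_{jv}}{\tau}\Big)\le d_j.$$
Markov's inequality and $e^\delta-1\le\delta+\delta^2$ show that, except with probability $d_je^{-t}$,
$$\widehat H_{jv}\preceq(1+\delta)H_{jv}+\delta q_{\min}I.\tag{12}$$

By the scalar Chernoff bound, $\hat q_v\ge(1-\delta)q_v$ except with probability $e^{-\delta^2mq_v/2}\le e^{-t/2}$. A union bound shows that all these estimates hold together except with probability $n(d+1)e^{-t/2}\le\rho$.

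On this event, expand the tensor products using (12). By (10), $\sum_vH_{jv}=I$ and $nq_{\min}\le1$, the left side of (11) is at most
$$\frac{(1+\delta)^2(1-8\delta)+2\delta(1+\delta)+\delta^2}{1-\delta}\,I\ \preceq\ \frac{1-4\delta}{1-\delta}\,I\ \preceq\ (1-3\delta)I.$$
This is (11). The event does not depend on $\alpha$, $\Psi$, $\mathcal N$ or $W$, which completes the proof. ∎
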